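# Optimal Bandit Mistake Bounds for Linear-max Functions of Sub-experts

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper introduces Caucus, an algorithm that learns the targets of Mesterharm's Committee algorithm when it is told only whether each prediction was right. A target is a weighted vote of $n$ sub-experts, each predicting a distribution over $k$ classes, in which the correct class wins by $\delta$. Committee sees the true labels, and its $O(\ln(n)/\delta^2)$ mistake bound does not involve $k$. We ask whether it needs the labels for this. With many sub-experts, we prove that the optimal expected number of mistakes under right/wrong feedback is
$$\Theta\left(\frac{k\ln n}{\delta\ln(1+k\delta)}\right).$$
Withholding the labels therefore costs only a constant factor exactly when $k=O(1/\delta)$. The best earlier bound loses a factor of $k$, and we show that every deterministic algorithm must lose that factor. We also determine the randomized optimum, up to logarithmic factors, for all $n$, $k$ and $\delta$. For fixed $n$ and unlimited classes it is $\Theta(\delta^{-(n-1)/(n+1)})$.

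## 1 Introduction

This paper gives an algorithm, Caucus, for learning linear-max functions from very limited feedback. Linear-max functions were defined by Mesterharm [Mes99]. Each of $n$ sub-experts spreads one vote over $k$ classes, the votes are added with unknown weights, and the class with the largest total is the label. When the label always wins by a margin $\delta$, Mesterharm gives the mistake bound $2\ln(n)/\delta^2$ for his algorithm Committee. He points out the unexpected absence of $k$ from this bound, and suggests that the number of classes acts through $\delta$.

There is another possible explanation. After each prediction Committee is told which of the $k$ classes was correct, so its feedback grows richer as $k$ grows. We remove this advantage by using the bandit version of the on-line mistake-bounded model. In a trial, the algorithm sees the sub-expert predictions, names one class, and is told "right" or "wrong". Can its mistake bound still be free of $k$?

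It can for up to about $1/\delta$ classes, provided the algorithm randomizes. The table gives the optimal bounds when $n\ge(3k/\delta^2)^{1+\epsilon}$ for a fixed $\epsilon>0$. The last two rows are new.

| Feedback | Algorithm | Order of the optimal mistake bound |
|---|---|---|
| true label | either kind | $\ln(n)/\delta^2$ |
| right/wrong | deterministic | $k\ln(n)/\delta^2$ |
| right/wrong | randomized | $k\ln(n)/\big(\delta\ln(1+k\delta)\big)$ |

The result depends on sub-experts predicting with distributions. If many classes are in contention, most have a small vote. The label is then hard to find by guessing, but finding it permits a much larger multiplicative update. These two effects cancel until $k$ reaches $1/\delta$. Section 3 builds Caucus on this observation, and section 4 proves matching lower bounds. Section 5 removes the assumption that there are many sub-experts.

## 2 Previous work

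Several authors have shown how to adapt an algorithm that makes $M$ mistakes with true labels to bandit feedback. Auer and Long [AL99], and later Daniely and Helbertal [DH13], obtain $O(Mk\ln k)$ mistakes deterministically, which is tight in general [Lon20, Gen21]. Filmus, Hanneke, Mehalel and Moran [FHMM24] obtain $O(Mk)$ with randomization, which is also tight in general. Applied to Committee, these give $O(k\ln(k)\ln(n)/\delta^2)$ and $O(k\ln(n)/\delta^2)$, the best earlier bounds we know for many sub-experts. We improve the first by a factor of order $\ln k$, and the second by a factor of order $k$ when $k\le1/\delta$. The case $\delta=1$, where one expert is perfect, is settled in [FHMM24].

Bandit learning of linear classifiers with a Euclidean margin was introduced in [KST08]. For that problem in high dimension, even randomized algorithms lose a factor of order $k$ [DH13]. In a different setting, agnostic regret for small finite classes, [ECK+24] shows that bandit feedback costs little in the leading term.

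Caucus reuses several ideas. Its pool of copies, which split to cover the possible labels, comes from [AL99, DH13]. Mixing a greedy prediction with random guesses is the method of [KST08], and non-uniform exploration appears in [AbL99]. Progress is measured by relative entropy, as in [Lit89]. Short lists of plausible labels are used for boosting in [BDMM23] and for bandit PAC learning in [HMMS26]. Finally, [Mes99] closes by proposing that Committee's multiplier be adjusted to increase the progress per trial. Our contribution is a particular multiplier, together with guessing probabilities and splitting scores matched to it.

## 3 Algorithm

We describe the parts of Caucus, collect them into code, and then prove the bounds. Throughout, $n,k\ge2$ and $0<\delta\le1$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 3.1 Prediction scheme

In an instance, sub-expert $i$ gives class $j$ a share $x_i^j\ge0$ of its vote, with $\sum_jx_i^j=1$. A weight vector $w$ is a probability distribution on the sub-experts. Its vote for class $j$ is $p_j=\sum_iw_ix_i^j$. Rank the classes by decreasing vote, breaking ties by index. The vector predicts the class of rank 1. Since the votes sum to 1, the class of rank $r$ has vote at most $1/r$.

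Caucus keeps a *pool* of weight vectors, each with a positive score. It also keeps one further vector, the *scout*. The scout supplies its prediction $\lambda$ and a distribution $\pi$ on the classes, defined in section 3.3.

If members holding more than half of the pool's score predict the same class, Caucus predicts that class. Otherwise the trial is *divided*. Caucus then predicts $\lambda$ with probability $1/2$, and draws its prediction from $\pi$ with probability $1/2$. A *hit* is a divided trial on which the prediction is correct and differs from $\lambda$.

### 3.2 Target function

An adversary, who sees all earlier trials, chooses each instance and its label $\rho$ before the algorithm predicts. There must be a weight vector $\mu$ whose votes $\zeta(j)=\sum_i\mu_ix_i^j$ satisfy, on every trial,
$$\zeta(\rho)-\zeta(j)\ge\delta\qquad\text{for all }j\ne\rho .$$
The algorithm knows $\delta$. Let $R(n,k,\delta)$ be the optimal worst-case expected number of mistakes, over sequences of any length. Let $D(n,k,\delta)$ be the same quantity for deterministic algorithms. We omit the arguments when they are clear. All of our lower bounds use sequences fixed in advance.

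Define
$$F=\frac{k}{\delta\ln(1+k\delta)} .$$
We will often use the following facts, valid for $u>0$ and $0\le\theta\le1$:
$$1\le\frac{u}{\ln(1+u)}\le1+\frac u2,\qquad \ln(1+\theta u)\ge\theta\ln(1+u).\tag{1}$$
In particular, $1/\delta^2\le F\le1/\delta^2+k/(2\delta)$.

### 3.3 Updates

Suppose $w$ predicts $\lambda$, and let $j\ne\lambda$ have $p_j>0$. To *update $w$ toward $j$*, set
$$\alpha=1+\frac{\delta}{2p_j},$$
multiply each $w_i$ by $\alpha^{x_i^j-x_i^\lambda}$, and normalize. This is Committee's update with a multiplier that grows as the vote for $j$ shrinks. Its progress is measured by the decreasing function
$$g(p)=\frac\delta2\ln\left(1+\frac{\delta}{2p}\right).$$
Call a vector *faithful* if it was obtained from the uniform vector by updates toward true labels only.

**Lemma 1** *A faithful vector gives the true label a positive vote on every trial. The sum of $g(p_\rho)$ over its updates is at most $\ln n$.*

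**Proof**: All its weights are positive, and some sub-expert votes for $\rho$ because $\zeta(\rho)\ge\delta$. Hence $p_\rho>0$. Now consider an update toward $\rho$. By convexity,
$$\alpha^{x_i^\rho-x_i^\lambda}\le x_i^\rho\alpha+x_i^\lambda/\alpha+(1-x_i^\rho-x_i^\lambda).$$
Since $p_\lambda\ge p_\rho$, the normalizing constant satisfies
$$Z\le1+p_\rho(\alpha-1)-p_\lambda(1-1/\alpha)\le1+p_\rho(\alpha-1)(1-1/\alpha)\le1+\frac\delta2\ln\alpha .$$
The relative entropy $\sum_i\mu_i\ln(\mu_i/w_i)$ therefore drops by
$$(\zeta(\rho)-\zeta(\lambda))\ln\alpha-\ln Z\ge\frac\delta2\ln\alpha=g(p_\rho).$$
It starts at no more than $\ln n$ and is never negative. $\square$

The scout chooses $\pi_j$ proportional to $1/g(p_j)$ on the classes with $p_j>0$. This makes $\pi_jg(p_j)$, the expected progress guaranteed by a guess when the label is $j$, the same for every such $j\ne\lambda$. The next lemma bounds the normalizing constant.

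**Lemma 2** *For every distribution $p$ on $k$ classes,*
$$\sum_{j:\,p_j>0}\frac1{g(p_j)}\le H,\qquad\text{where }H=\frac{2k}{\delta\ln(1+k\delta/2)} .$$

**Proof**: For $u>0$,
$$\frac1{g(u)}=\frac4{\delta^2}\int_0^1u^{1-\theta}(u+\delta/2)^\theta\,d\theta .$$
The right side vanishes at $u=0$. It is concave in $u$ because weighted geometric means are concave. By Jensen's inequality, the sum is at most $k/g(1/k)=H$. $\square$

The scout is updated only on hits, when the label is known. The pool also learns from wrong predictions. A member is *refuted* if Caucus predicted the member's class and was wrong, or predicted a different class and was right. A refuted member is replaced by one child for each alternative label. Children for classes with small votes receive small scores.

### 3.4 Caucus code

**Initialization**

The scout is the uniform vector. The pool contains one uniform vector with score 1.

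**Trials**

- **Instance** Receive the sub-expert predictions. Compute the scout's $\lambda$ and $\pi$, and the ranking of each member.
- **Prediction** If one class has more than half of the pool's score, predict it. Otherwise flip a fair coin, and either predict $\lambda$ or draw from $\pi$.
- **Update** On a hit, update the scout toward the label. Remove each refuted member $w$, of score $s$. For every class $j$ with positive vote and rank $r\ge2$ under $w$, add the update of $w$ toward $j$, with score $s/(4r^2)$. Discard members whose score is below $n^{-8/\delta^2}$.

### 3.5 Mistake bound

We first analyze the prediction scheme of section 3.1. The argument applies to any pool and any scout, and we will use it again in section 5.

**Lemma 3** *Suppose that in every run:*

1. *at most $A$ trials refute members holding at least half of the score;*
2. *$\pi_\rho>0$ whenever $\rho\ne\lambda$, and the sum of $1/\pi_\rho$ over the hits is at most $B$.*

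*Then the expected number of mistakes is at most $A+2B$.*

**Proof**: Charge a trial 1 if it refutes at least half of the score, and a further $2/\pi_\rho$ if it is a hit. The total charge is at most $A+2B$. Condition on the past and on the current instance and label. It is enough to show that the expected charge is at least the probability of a mistake.

If the trial is not divided, a mistake refutes more than half of the score. If it is divided and $\rho=\lambda$, the prediction is correct with probability at least $1/2$, and a correct prediction refutes at least half of the score. If it is divided and $\rho\ne\lambda$, a hit has probability $\pi_\rho/2$, so the expected charge is at least 1. $\square$

**Theorem 1** *Caucus makes at most $(15/\delta^2+2H)\ln n$ mistakes in expectation. This is at most $23F\ln n$, and it is at most $25\ln(n)/\delta^2$ when $k\le1/\delta$.*

**Proof**: We claim that the pool always contains a faithful member. When a faithful member is refuted, Lemma 1 shows that it has a child for the true label, and this child is faithful. We must check that the child is not discarded. If the label has rank $r$, then (1) and $(1+r/2)^2\ge2r$ give
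$$g(p_\rho)\ge\frac\delta2\ln(1+r\delta/2)\ge\frac{\delta^2}2\ln(1+r/2)\ge\frac{\delta^2}8\ln(4r^2).$$
Summing over the updates that produced the child, Lemma 1 shows that its score is at least $n^{-8/\delta^2}$. This proves the claim.

The total score thus starts at 1 and never falls below $n^{-8/\delta^2}$. Since $\sum_{r\ge2}1/(4r^2)<1/6$, refuting a fraction $f$ of the score multiplies the total by at most $1-5f/6$. As $8/\ln(12/7)<15$, we may take $A=15\ln(n)/\delta^2$.

The scout is faithful, and $1/\pi_\rho\le Hg(p_\rho)$ by Lemma 2. By Lemma 1 we may take $B=H\ln n$. Lemma 3 gives the first bound. The others follow because (1) gives $H\le4F$ and $H\le4/\delta^2+k/\delta$. $\square$

The pool alone gives a deterministic algorithm: always predict the class supported by the largest total score.

**Theorem 2** *The deterministic algorithm makes at most $10k\ln(n)/\delta^2$ mistakes.*

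**Proof**: A mistake refutes at least a $1/k$ fraction of the score, so it multiplies the total by at most $e^{-5/(6k)}$. As before, the total never increases and never falls below $n^{-8/\delta^2}$. $\square$

The pool has at most $n^{8/\delta^2}$ members, so Caucus takes polynomial time per trial for fixed $\delta$. If a second guess is allowed after a mistake, the pool can be dropped. The scout guesses $\lambda$, draws from $\pi$ if that was wrong, and updates if the second guess is right. This takes $O(nk)$ operations per trial. The expected number of wrong first guesses equals the expected sum of $1/\pi_\rho$ over the updates, which is at most $H\ln n$.

Theorem 1 also applies to attribute problems. In [Mes99], a linear machine on $m$ attributes in $[0,1]$, with nonnegative weights summing to 1 over all classes, is converted into $mk$ sub-experts with the same margin. A class that wins by $\delta$ must own at least $\delta$ of the weight. So if every class wins by $\delta$ on some instance, then $k\le1/\delta$ holds automatically, and Caucus makes at most $25\ln(mk)/\delta^2$ expected mistakes.

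## 4 Lower bounds

The quantity $R$ is nondecreasing in $n$ and $k$, since we can add sub-experts with no weight and classes with no votes.

We use the standard repetition argument [DH13]. Suppose a label is uniform on $L$ classes and independent of what the algorithm has seen, and show its instance $L-1$ times in a row. The first $t$ predictions are all wrong with probability at least $1-t/L$. The expected number of mistakes is therefore at least $(L-1)/2$. Using one sub-expert for each possible string of labels gives
$$R\ge\frac{L-1}2\lfloor\log_Ln\rfloor\qquad(2\le L\le k).\tag{2}$$
In particular, $R\ge1/2$ always.

### 4.1 Random sub-experts

Fix positive integers $d$, $a\le d$ and $b\le k/2$, and put $q=b/k$. We build $d$ instances. On each one, every sub-expert independently picks a uniformly random set of $b$ classes and gives $1/b$ to each. The $d$ labels are uniform and independent of each other and of the instances. The target will weight equally the sub-experts whose sets contain the label on at least $a$ instances.

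Let $X$ be binomial with parameters $d$ and $q$, and define
$$P=\Pr[X\ge a],\qquad\Gamma=E\big[(X/d-q)\mathbf 1\{X\ge a\}\big].$$

**Lemma 4** *If $\Gamma\ge2b\delta P$ and $n\Gamma^2/q\ge80\ln(4dk)$, then $R\ge d(k-1)/4$.*

**Proof**: Note that $0<\Gamma\le\min(P,q)$, and hence $b\delta\le1/2$. Fix the labels, one instance, and one wrong class $j$ for that instance. Let $v_i$ indicate that sub-expert $i$ belongs to the target. Let $U_i$ and $W_i$ indicate that its set on this instance contains the label and $j$, respectively. Put
$$Y_i=v_i(U_i-W_i-b\delta).$$
If $\sum_iY_i>0$, then the target is nonempty and the label beats $j$ by at least $\delta$.

Symmetry among the instances gives $E[v_iU_i]=qP+\Gamma$. Symmetry among the wrong classes gives $E[v_iW_i]=(bP-qP-\Gamma)/(k-1)\le qP$. Thus
$$EY_i\ge\Gamma/2,\qquad EY_i^2\le4q+2P(b\delta)^2\le5q,\qquad Y_i\ge-3/2 .$$
Let $\theta=\Gamma/(20q)\le1/20$. The $Y_i$ are independent, and $e^{-u}\le1-u+u^2$ for $u\ge-1$. Hence
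$$\Pr\Big[\sum_iY_i\le0\Big]\le e^{n(-\theta\Gamma/2+5q\theta^2)}=e^{-n\Gamma^2/(80q)}\le\frac1{4dk}.$$
By a union bound, the target has margin $\delta$ on all $d$ instances with probability at least $3/4$.

Show each instance $k-1$ times in a row. Any algorithm makes at least $d(k-1)/2$ expected mistakes. The sequences that violate the margin condition contribute at most $d(k-1)/4$ to this expectation. Some legal sequence therefore forces at least $d(k-1)/4$ expected mistakes. $\square$

### 4.2 Randomized algorithms

We first set the threshold $a$ just above the mean of $X$. This gives a bound for a wide range of $n$. Let
$$N=\left\lfloor\frac{n}{5120\ln(4n^2/\delta)}\right\rfloor .$$

**Theorem 3** *If $N\ge4$, then $R\ge c\min\{1/\delta^2+k/\delta,\;Nk,\;N/\delta\}$.*

**Proof**: If $\delta>1/32$, the minimum is $O(\min(k,n))$, and (2) with $L=\min(k,n)$ suffices. So let $\delta\le1/32$, and assume for now that $k\le N/(32\delta)$.

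Take $b=\lceil k/N\rceil$. Then $b\le k/2$, $b\le1/(16\delta)$, and $\min(k,N)/2\le1/q\le N$. Put
$$z=\frac1{16k\delta},\qquad d=\left\lfloor\min\left\{N,\frac{\max(z,z^2)}q\right\}\right\rfloor,\qquad y=qd,\qquad a=\lfloor y\rfloor+1 .$$
We have $d\ge1$ because $z/q=1/(16b\delta)\ge1$.

The variance $\sigma^2$ of $X$ lies in $[y/2,y]$, and $E(X-y)^4\le\sigma^2+3\sigma^4$. Hölder's inequality gives $E|X-y|\ge\sigma^2/\sqrt{1+3\sigma^2}$. Also $\Gamma=E|X-y|/(2d)$, and $P\le\min(1,y)$ by Markov's inequality. Therefore
$$\Gamma\ge\frac{q}{8\sqrt{\max(1,y)}},\qquad\frac\Gamma P\ge\frac{q}{8\min(y,\sqrt y)} .\tag{3}$$
Since $y\le\max(z,z^2)$, we get $\Gamma/P\ge q/(8z)=2b\delta$. Moreover,
$$\frac{n\Gamma^2}q\ge\frac{n}{64\max(1/q,d)}\ge\frac n{64N}\ge80\ln(4n^2/\delta)\ge80\ln(4dk).$$
Lemma 4 now gives
$$R\ge c\min\left\{Nk,\;\min(k,N)\left(\frac1\delta+\frac1{k\delta^2}\right)\right\}.$$
The second entry is $k/\delta+1/\delta^2$ if $k\le N$, and at least $N/\delta$ if $k\ge N$.

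Finally, if $k>N/(32\delta)$, use only $\lfloor N/(32\delta)\rfloor\ge N$ classes. Both entries are then $\Omega(N/\delta)$. $\square$

With more sub-experts we can move $a$ into the tail of $X$, and this matches Theorem 1. Let $n_0=k+1/(k\delta^2)$.

**Theorem 4** *For each $0<\epsilon\le1$ there is $c_\epsilon>0$ such that $R\ge c_\epsilon F\ln n$ whenever $n\ge n_0^{1+\epsilon}$.*

**Proof**: We have $\max(k,2/\delta)\le n_0\le n^{1-\epsilon/2}$. If $n$ is bounded in terms of $\epsilon$, then so is $F\ln n$, and $R\ge1/2$ suffices. We may therefore assume that $n$ is large. If $\delta>1/12$, then $F\le144k/\ln k$ by (1), and (2) with $L=k$ suffices. So let $\delta\le1/12$, and put
$$d=\left\lfloor\frac{\epsilon F\ln n}{216k}\right\rfloor .$$

Suppose $d<1/\delta$. Then $F\ln n\le432k/(\epsilon\delta)$. For large $n$ we have $N\ge n_0\ge\max(k,1/\delta)$, so Theorem 3 gives $R\ge ck/\delta$, which is enough.

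Suppose $d\ge1/\delta$. Take $b=1$, $q=1/k$ and $a=\lceil d(q+2\delta)\rceil$. Then $\eta=a/d-q$ lies in $[2\delta,3\delta]$, so $\Gamma\ge\eta P\ge2\delta P$. This is the first condition of Lemma 4.

For the second condition, let $\kappa$ be the relative entropy of a coin of bias $q+\eta$ from a coin of bias $q$. We bound it by the sum of the relative entropies in both directions, and use $1-q-\eta\ge1/4\ge1/(2k)$:
$$\kappa\le\eta\ln\frac{(q+\eta)(1-q)}{q(1-q-\eta)}\le3\delta\big(\ln(1+3k\delta)+\ln(1+6k\delta)\big)\le27\delta\ln(1+k\delta).$$
Thus $e^{-d\kappa}\ge n^{-\epsilon/8}$. The standard estimate for binomial coefficients [CT06, Lemma 17.5.1] gives $\Pr[X=a]\ge e^{-d\kappa}/\sqrt{8a}$. Summing the identity
$$(t-qd)\Pr[X=t]=(1-q)\big(t\Pr[X=t]-(t+1)\Pr[X=t+1]\big)$$
over $t\ge a$ gives $\Gamma=(1-q)(a/d)\Pr[X=a]$. Since $a\ge qd$ and $q\le1/2$,
$$\frac{n\Gamma^2}q\ge\frac{n^{1-\epsilon/4}}{32d}.$$
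Now $F/k\le1/(k\delta^2)+1/(2\delta)\le2n_0$, so $d\le n^{1-\epsilon/2}\ln n$. The right side above is then at least $n^{\epsilon/4}/(32\ln n)$, which exceeds $80\ln(4dk)$ for large $n$. Lemma 4 gives $R\ge d(k-1)/4\ge c\,\epsilon F\ln n$. $\square$

For $k=2$ the feedback reveals the label, so Theorem 4 also gives the lower bound in the first row of our table.

The same construction shows why Theorem 1 needs sub-experts that predict distributions. Take $b=\lfloor k/2\rfloor$ and $a=\lfloor qd\rfloor+1$, and multiply all votes by $b$. Each vote is now 0 or 1, but a sub-expert's votes no longer need to sum to 1. By (3) and Lemma 4, $O(d\ln(dk))$ such sub-experts force $\Omega(dk)$ mistakes with margin $\delta=\Theta(1/\sqrt d)$. This is $\Omega(k/\delta^2)$.

### 4.3 Deterministic algorithms

Against a deterministic algorithm, the adversary can run many two-class problems at once and decide afterwards which one was the target.

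**Theorem 5** *For each $0<\epsilon\le1$ there is $c_\epsilon>0$ such that $D\ge c_\epsilon k\ln(n)/\delta^2$ whenever $n\ge(3k/\delta^2)^{1+\epsilon}$.*

**Proof**: Form $m=\lfloor k/2\rfloor$ disjoint groups of $n'=\lfloor n/m\rfloor$ sub-experts, and give each group its own pair of classes. Let $h=D(n',2,\delta)$. Since $n'\ge n/k\ge\max\{(3/\delta^2)^{1+\epsilon},n^{\epsilon/2}\}$, Theorem 4 gives $h\ge c'_\epsilon\ln(n)/\delta^2$ for some $c'_\epsilon>0$.

Each group has a mistake tree of depth $h$. This is a complete binary tree with an instance at each internal node and the two labels on the edges below it, such that every path has a target with margin $\delta$. Its existence follows from Littlestone's argument [Lit88]: otherwise, always predicting the label whose consistent targets have the deeper tree would make fewer than $h$ mistakes.

Start every group at its root. On each trial, every group displays the instance at its current node. Groups at a leaf, and leftover sub-experts, vote arbitrarily. Always answer "wrong". If the prediction belongs to the pair of a group that is not at a leaf, move that group along the edge for its other class. Continue for $mh$ trials.

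Fewer than $mh$ moves precede the last trial, so some group was at an internal node on every trial. Extend its path to a leaf and take the corresponding target, with zero weight outside the group. This target has margin $\delta$ on every trial and makes every prediction wrong. Since the algorithm is deterministic, it makes $mh$ mistakes on the resulting fixed sequence. $\square$

## 5 Few sub-experts

When $n$ is small, the sub-experts cannot give many classes a chance to win, and the mistake bound stops growing with $k$. We quantify this and then complete the description of $R$. Let $\beta=(n-1)/(n+1)$.

### 5.1 Electable classes

Call a class *$\delta$-electable* on an instance if some weight vector makes it win by at least $\delta$. The proof below discards the heavy classes and packs spheres. Kartowsky and Tal [KT17] use this plan to merge the outputs of a channel, and meet the same exponent. Our embedding is Minty's parametrization of a monotone set [Min62], and our construction uses the Brier score.

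**Lemma 5** *An instance has at most $9n\delta^{-\beta}$ classes that are $\delta$-electable. For every integer $L$ with $2\le L\le\min\{k,\delta^{-\beta}/n^2\}$, some instance has $L$ such classes.*

**Proof**: Suppose $L$ classes are electable. Let $\mu^j$ elect class $j$, and write $x^j=(x_1^j,\dots,x_n^j)$. The norms $\|x^j\|_1$ of these classes are each at least $\delta$ and sum to at most $n$. Hence $L\le n/\delta$, and at least $L/2$ of the classes have $\|x^j\|_1\le2n/L$.

For each of the latter, let $z^j$ be the orthogonal projection of $\mu^j+\frac L{2n}x^j$ onto the subspace where the coordinates sum to zero. Then $\|z^j\|_2\le2$. For $j\ne l$, the vector $\mu^j-\mu^l$ lies in this subspace, so
$$\|z^j-z^l\|_2^2\ge4\cdot\frac L{2n}\langle\mu^j-\mu^l,\,x^j-x^l\rangle\ge\frac{4L\delta}n .$$
The open balls of radius $\sqrt{L\delta/n}\le1$ around the $z^j$ are disjoint, and they lie in an $(n-1)$-dimensional ball of radius 3. Comparing volumes gives $L/2\le(9n/(L\delta))^{(n-1)/2}$. Thus $L\le2^{1-\beta}(9n/\delta)^\beta\le9n\delta^{-\beta}$.

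For the construction, let $h=\lfloor(n-1)L^{1/(n-1)}\rfloor$. The number of weight vectors whose coordinates are multiples of $1/h$ is $\binom{h+n-1}{n-1}\ge\big(\frac{h+n-1}{n-1}\big)^{n-1}\ge L$. Choose distinct ones $\mu^1,\dots,\mu^L$. With $e_i$ the $i$th unit vector, set
$$x_i^j=\frac1L\left(1-\frac12\|\mu^j-e_i\|_2^2\right)+\tau_i\qquad(j\le L),$$
and give the other classes no votes. The first term lies in $[0,1/L]$, so we can choose $\tau_i\ge0$ to make the shares of sub-expert $i$ sum to 1.

Under weights $\mu$, the vote for $j\le L$ is $-\|\mu^j-\mu\|_2^2/(2L)$ plus a term independent of $j$. Distinct grid points have squared distance at least $2/h^2$. So $\mu^j$ elects $j$ with margin at least $1/(Lh^2)\ge1/(n^2L^{1/\beta})\ge\delta$. $\square$

### 5.2 Replacing entropy by volume

We keep the prediction scheme of section 3.1 and change the pool and the scout. The pool starts as the whole simplex $\Delta$ of weight vectors, with volume as its score. Refuted points are removed and have no children.

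The scout keeps a convex set $V$, initially $\Delta$. On an instance, let $V_j$ be the part of $V$ where class $j$ wins by at least $\delta/2$, and let $G_j=\ln(\operatorname{vol}V/\operatorname{vol}V_j)$. The scout's prediction $\lambda$ is a class with the largest $V_j$. It takes $\pi_j$ proportional to $1/G_j$ on the set $J$ of other classes with $\operatorname{vol}V_j>0$. If $J$ is empty, $\pi$ is concentrated on $\lambda$. After a hit, $V$ is replaced by $V_\rho$.

**Lemma 6** *This algorithm shows that $R\le Cn\ln(4/\delta)\min\{k,1/\delta\}$ and $R\le Cn^2\delta^{-\beta}$.*

**Proof**: Every point of $(1-\delta/4)\mu+(\delta/4)\Delta$ gives the true label a margin of at least $(1-\delta/4)\delta-\delta/4\ge\delta/2$. This set has relative volume $(\delta/4)^{n-1}$, and it always lies in both the pool and $V_\rho$. In Lemma 3 we may therefore take $A=n\log_2(4/\delta)$. The sum of $G_\rho$ over the hits is at most $n\ln(4/\delta)$, so we may take $B=Sn\ln(4/\delta)$, where $S$ is any upper bound on $\sum_{j\in J}1/G_j$. We give three such bounds.

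The $V_j$ are disjoint, so the $r$th largest has $G_j\ge\ln r$. In particular $G_j\ge\ln2$ on $J$, and $S=k/\ln2$ is valid.

By Lemma 5, at most $L=18n\delta^{-\beta}$ of the $V_j$ are nonempty. So $S=\sum_{2\le r\le L}1/\ln r=O(L/\ln L)$ is valid. Since $\ln L\ge\frac13\ln(4/\delta)$, this gives $A+2B=O(nL)$.

For the last bound, let $\bar p_j$ be the average vote for $j$ over $V$. These averages sum to 1. Fix $j\in J$, and let $T(u)$ be the fraction of $V$ where the vote for $j$ is at least $u$. The function $T$ is log-concave by the Brunn–Minkowski inequality. Also $T(0)=1$, and $T(2\bar p_j)\le1/2$ by Markov's inequality. If $\bar p_j\le\delta/4$, it follows that $T(\delta/2)\le2^{-\delta/(4\bar p_j)}$. The vote for $j$ is at least $\delta/2$ on $V_j$, so
$$G_j\ge\frac{\delta\ln2}{4\bar p_j}.$$
If $\bar p_j>\delta/4$, the same inequality follows from $G_j\ge\ln2$. Summing the reciprocals shows that $S=4/(\delta\ln2)$ is valid. $\square$

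### 5.3 Combining the bounds

Put $\Lambda=\ln(4n/\delta)$ and
$$\Psi=\min\left\{\frac1{\delta^2}+\frac k\delta,\;\;nk,\;\;n\,\delta^{-(n-1)/(n+1)}\right\}.$$

**Theorem 6** *For all $n,k\ge2$ and $0<\delta\le1$,*
$$c\,\Psi/\Lambda^3\le R\le C\,\Psi\Lambda .$$
*If $k\ge\delta^{-\beta}$, then also $c\,n^{-2}\delta^{-\beta}\le R\le Cn^2\delta^{-\beta}$.*

**Proof**: Repeat the instance from Lemma 5, with a target chosen uniformly from $\mu^1,\dots,\mu^L$. Together with $R\ge1/2$, this gives
$$R\ge c\min\{k,\delta^{-\beta}/n^2\}.\tag{4}$$
This and Lemma 6 prove the second statement.

For the upper bound in the first statement, Theorem 1 handles the first entry of $\Psi$, and Lemma 6 handles the second. For the third entry, if $n\le\Lambda$ we use $R\le Cn^2\delta^{-\beta}$. If $n>\Lambda$, then $1/\delta\le e^2\delta^{-\beta}$, and we use $R\le Cn\Lambda/\delta$.

For the lower bound, if $N\ge4$ then $N\ge cn/\Lambda$, and Theorem 3 gives $R\ge c\Psi/\Lambda$. Otherwise $n\le C\Lambda$, and (4) gives $R\ge c\Psi/n^3$, which suffices. $\square$

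For example, with two sub-experts and unlimited classes, the optimal expected number of mistakes is $\Theta(\delta^{-1/3})$.

## 6 Conclusion

We have determined how the number of classes affects the learning of linear-max functions from right/wrong feedback. With many sub-experts, Caucus is optimal up to a constant factor, and it keeps the order of Committee's bound for up to $O(1/\delta)$ classes. This requires both randomization and sub-experts that predict distributions. With few sub-experts and many classes, the bound is governed by the number of electable classes.

Two questions remain. Logarithmic gaps are left for intermediate values of $n$. Also, we achieve time polynomial in $n$, $k$ and $1/\delta$ only when a second guess is allowed. The running time needed with a single guess is related to the computational question studied for Euclidean margins in [KST08, BPS+19].
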